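\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{conAC}{Condition (AC)}
\newtheorem*{conMk}{Condition (M$_k$)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}

\begin{document}

\title{Non-Poisson limits of spatio-temporal point processes of exceedances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poisson cluster limits for the exceedances of a stationary regularly varying time series rest on an anti-clustering condition and on a mixing condition with time-dependent test functions. We show that test functions with a bounded number of steps in time do not suffice. For every $k$ and every tail process vanishing at infinity, we construct an ergodic series that satisfies the anti-clustering condition and the mixing condition on any $k$ adjacent time windows, although the gaps between its limiting occurrence times span only a $k$-dimensional vector space over $\QQ$. No smaller dimension is possible. In particular, under the conditions of Davis and Hsing, the limiting exceedance times can lie in a random arithmetic progression. For extremal index one and almost everywhere continuous risk functionals, we also find the exact order, at high thresholds, of the worst-case total variation distance to the Poisson limit. In contrast to step functions, test functions that are affine in time do suffice for the Poisson cluster limit of times and values.
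\end{abstract}

\section{Introduction}

Risk assessment for environmental extremes depends on when and where severe events happen, as well as on their size. Point processes describe these features jointly, see \citet{koh} for an application to wildfires. The usual reason for treating separate extreme episodes as the points of a Poisson process is a limit theorem, so it matters which assumptions such a theorem needs.

For a stationary time series $\{\bm X_j,\, j\in\ZZ\}$ and normalizing constants $a_n$, the two basic objects are
\begin{equation}\label{eq:two}
\sum_{j=1}^n\delta_{a_n^{-1}\bm X_j}
\qquad\text{and}\qquad
\Lambda_n=\sum_{j=1}^n\delta_{(j/n,\,a_n^{-1}\bm X_j)} .
\end{equation}
For regularly varying series, \citet{DH} and \citet{DM} obtain a Poisson cluster limit for the first process, and \citet{BS} express it through the tail process. They assume an anti-clustering condition and a mixing condition $\mathcal A(a_n)$, which asks that Laplace functionals factorize asymptotically over blocks. For the second process, \citet{BKS} and \citet{BT} use the condition $\mathcal A'(a_n)$, in which the test functions also depend on time. It is described in \citet{BKS} as slightly stronger than $\mathcal A(a_n)$, but we know of no published example that separates the two.

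\citet{FO} add the sites of the exceedances, which they define through site-dependent risk functionals. Their mixing condition (M) requires the factorization for all non-negative, bounded, compactly supported functions of time, site and value. Since the series is stationary and the limit is homogeneous in time, one may hope to drop the time variable from (M), or at least to check (M) on a fixed number of time windows only.

We show that neither is possible. Let (M$_k$) denote Condition (M) for test functions that are constant in time on each of $k$ adjacent windows and vanish elsewhere. For every $k$ and every tail process vanishing at infinity, Theorem~\ref{thm:example} gives a series satisfying anti-clustering and (M$_k$) for which any $k+2$ limiting occurrence times obey a rational linear relation. By Theorem~\ref{thm:optimal}, no such relation can hold among $k+1$ distinct times. For extremal index one and almost everywhere continuous risk functionals, Theorem~\ref{thm:tv} measures the worst case in total variation. In terms of the expected number $\lambda$ of extreme events, the distance to the Poisson limit is of order $\lambda^{k+1}$ as $\lambda\to0$, and for large $k$ it passes from zero to one at $\lambda=k+O(\sqrt k)$. Finally, Theorem~\ref{thm:affine} shows that (M) can be weakened in another direction: under anti-clustering, a linear trend in the test functions is enough for the Poisson cluster limit of $\Lambda_n$.

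The closest earlier examples are the quasi-Poisson processes on the line due to Shepp \citep[see][]{Goldman} and \citet{Moran}, which have Poisson counts on every interval, and their extensions to $k$ contiguous intervals by \citet{Szasz} and \citet{Oakes}. In the same spirit, \citet{FWY} construct processes with the $k$-dimensional marginals of Brownian motion, some of them with singular laws. Our problem requires a process with infinitely many points in each window, whose sizes are exactly Poisson at all levels at once and whose law is invariant under both shifts and dilations, as in \citet{OV}. We construct such a process in which all the times lie in the rational affine span of $k+1$ of them.

Section~\ref{sec:prelim} fixes the setting and collects the facts we use on tail processes. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

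Let $\mathcal S$ be a finite set of sites, let $E=[0,\infty)^{\mathcal S}$ carry the maximum norm, and put $\overline E_0=[0,\infty]^{\mathcal S}\setminus\{\bm 0\}$. Point processes converge weakly with respect to the vague topology, and points with value $\bm 0$ are discarded. We write $\Lambda f=\int f\dd\Lambda$, and $C_c^+$ denotes the non-negative continuous functions with compact support.

By Theorem~2.1 in \citet{BS}, a stationary $E$-valued series is jointly regularly varying with index $\alpha>0$ if and only if, as $x\to\infty$, the finite-dimensional laws of $(x^{-1}\bm X_j)_j$ given $\|\bm X_0\|>x$ converge to those of a process $Y=(\bm Y_j)_j$ with $\PP(\|\bm Y_0\|>y)=y^{-\alpha}$ for $y\ge1$. This process is the tail process. We choose $a_n$ with $n\PP(\|\bm X_0\|>a_n)\to1$. Then $n\PP(a_n^{-1}\bm X_0\in\cdot)$ converges vaguely to a homogeneous measure $\mu$ with $\mu(\|\bm x\|>\delta)=\delta^{-\alpha}$. Consequently, $(\Lambda_n)$ is tight, and by Fatou's lemma each weak limit point $\Lambda$ satisfies
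\begin{equation}\label{eq:intensity}
\EE\Lambda\le\Leb\otimes\mu .
\end{equation}

Let $(r_n)$ be an intermediate sequence of integers, that is, $r_n\to\infty$ and $r_n/n\to0$.

\begin{conAC}
For all $u>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{m\le|j|\le r_n}\|\bm X_j\|>a_nu\,\Big|\,\|\bm X_0\|>a_nu\Big)=0 .
\]
\end{conAC}

By Proposition~4.2 in \citet{BS}, this condition implies
\begin{equation}\label{eq:vanish}
\|\bm Y_j\|\to0\quad\text{a.s.\ as }|j|\to\infty .
\end{equation}
Whenever \eqref{eq:vanish} holds, the (candidate) extremal index $\theta=\PP(\sup_{j<0}\|\bm Y_j\|\le1)$ is positive. Let $Q=(\bm Q_j)_j$ have the law of $Y/\sup_j\|\bm Y_j\|$ given $\sup_{j<0}\|\bm Y_j\|\le1$. By (1.2) and (3.12) in \citet{PS}, the formula
\begin{equation}\label{eq:nu}
\nu(H)=\theta\sum_{p\in\ZZ}\int_0^\infty\EE H\big((h^{1/\alpha}\bm Q_{j-p})_j\big)\,h^{-2}\dd h
\end{equation}
defines the tail measure on $E^\ZZ$. It is shift-invariant, its marginals on $\overline E_0$ equal $\mu$, and
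\begin{equation}\label{eq:tail}
\int H(x^{-1}y)\one\{\|\bm y_0\|>x\}\,\nu(\mathrm dy)=x^{-\alpha}\,\EE H(Y)
\end{equation}
for $x>0$ and measurable $H\ge0$. In particular, $\theta\sum_j\EE\|\bm Q_j\|^\alpha=1$. For $g\ge0$ on $\overline E_0$, put
\[
\psi(g)=\theta\int_0^\infty\EE\Big[1-\exp\Big\{-\sum_jg(h^{1/\alpha}\bm Q_j)\Big\}\Big]h^{-2}\dd h .
\]
Under (AC), Proposition~4.2 and Theorem~4.3 in \citet{BS}, together with (3.11) in \citet{PS}, give
\begin{equation}\label{eq:block}
\frac n{r_n}\,\EE\Big[1-\exp\Big\{-\sum_{j=1}^{r_n}g(a_n^{-1}\bm X_j)\Big\}\Big]\to\psi(g),\qquad g\in C_c^+(\overline E_0).
\end{equation}

To describe the limits, we equip the half-plane $\HH=\RR\times(0,\infty)$ with the measure $\eta(\mathrm dt,\mathrm dh)=\theta h^{-2}\dd t\dd h$, and we call $t$ the time and $h$ the height of a point. The measure $\eta$ is preserved by the maps
\begin{equation}\label{eq:affine}
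(t,h)\mapsto(w+bt,\,bh),\qquad w\in\RR,\ b>0 .
\end{equation}
For a point process $\Pi=\sum_i\delta_{(\tau_i,h_i)}$ with intensity $\eta$, let
\[
\Lambda[\Pi]=\sum_{i:\,0<\tau_i\le1}\ \sum_{j\in\ZZ}\delta_{(\tau_i,\,h_i^{1/\alpha}\bm Q_{ij})},
\]
where the sequences $(\bm Q_{ij})_j$ are i.i.d.\ copies of $Q$, independent of $\Pi$. The classical Poisson cluster limit is $\Lambda^\circ=\Lambda[\Pi^\circ]$, where $\Pi^\circ$ is Poisson. It has intensity $\Leb\otimes\mu$. If $\theta=1$, then $\bm Q_j=\bm 0$ for $j\neq0$, and $\Lambda^\circ$ is itself a Poisson process.

\section{Point process convergence under weaker mixing conditions}\label{sec:results}

Following \citet{FO}, we take measurable risk functionals $r^{(s)}:E\to[0,\infty)$, $s\in\mathcal S$, that are positively homogeneous and continuous at the origin. They are then bounded by a multiple of the norm. For $u>0$ and a point measure $\Lambda=\sum_i\delta_{(t_i,\bm x_i)}$, let
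\[
\mathcal N_u(\Lambda)=\sum_i\sum_{s\in\mathcal S}\delta_{(t_i,s,\bm x_i)}\one\{r^{(s)}(\bm x_i)>u\}.
\]
The spatio-temporal point process of exceedances is $N_n(u)=\mathcal N_u(\Lambda_n)$, and the limit given by \citet{FO} is $N^\circ(u)=\mathcal N_u(\Lambda^\circ)$. The number $T_u$ of its distinct occurrence times is Poisson with mean
\[
\lambda(u)=\theta u^{-\alpha}\,\EE\max_{s,j}r^{(s)}(\bm Q_j)^\alpha ,
\]
which we assume to be positive. Given $T_u$, these times are independent and uniform on $[0,1]$.

We call the risk functionals \emph{regular} if they are continuous $\mu$-almost everywhere. Homogeneity gives $\mu(r^{(s)}=u)=0$. Hence, for regular functionals, \eqref{eq:intensity} and the continuous mapping theorem show that $N_n(u)\to\mathcal N_u(\Lambda)$ along every subsequence on which $\Lambda_n\to\Lambda$.

\begin{rem}
Some continuity is needed here, although \citet{FO} assume it only at the origin. Take $\bm X_j=(R_j,R_j+1)$ with i.i.d.\ Pareto variables $R_j$, and $r^{(s)}(\bm x)=x(s)\one\{x(s)=\|\bm x\|\}$. The first site never appears in $N_n(u)$, but it appears at every occurrence time of $N^\circ(u)$. Our examples do not rely on this effect.
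\end{rem}

For bounded, measurable, compactly supported $f\ge0$ on $[0,1]\times\overline E_0$, define
\[
c_n(f)=\EE e^{-\Lambda_nf},\qquad
d_n(f)=\prod_{i=1}^{\lfloor n/r_n\rfloor}\EE\exp\Big\{-\sum_{j=(i-1)r_n+1}^{ir_n}f(j/n,a_n^{-1}\bm X_j)\Big\}.
\]
Condition (M) states that $c_n(f)-d_n(f)\to0$ for all such $f$. Its original form has a site argument, which enters only through a sum over $\mathcal S$ and can be absorbed into $f$. For $k\ge1$, we restrict (M) as follows.

\begin{conMk}
We have $c_n(f)-d_n(f)\to0$ for all step functions
\begin{equation}\label{eq:step}
f(t,\bm x)=\sum_{l=1}^k\one\{z_{l-1}<t\le z_l\}\,f_l(\bm x),\qquad 0\le z_0<\dots<z_k\le1,
\end{equation}
with bounded, measurable, compactly supported $f_1,\dots,f_k\ge0$.
\end{conMk}

Condition $\mathcal A(a_n)$ is the case $k=1$, $z_0=0$, $z_1=1$ with $f_1$ continuous. When (AC) and (M$_k$) are assumed together, they refer to the same sequence $(r_n)$.

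The \emph{rank} of a set of real numbers is the dimension of the $\QQ$-vector space spanned by its differences. A finite set has rank at most one exactly when it is contained in an arithmetic progression. If $T_u\ge1$, the occurrence times of $N^\circ(u)$ have rank $T_u-1$ almost surely.

\begin{thm}\label{thm:example}
Let $k\ge1$ and let $Y$ be a tail process satisfying \eqref{eq:vanish}.
\begin{enumerate}
\item[(i)] There is a stationary, jointly regularly varying series with tail process $Y$ that satisfies (AC) and (M$_k$) for every intermediate sequence, and for which $\Lambda_n$ converges weakly to a point process $\Lambda$ whose set of occurrence times has rank $k$ almost surely. The series is a factor of an i.i.d.\ sequence, and hence ergodic. For all risk functionals and all $u>0$, we have $N_n(u)\to\mathcal N_u(\Lambda)$ weakly and
\begin{equation}\label{eq:lower}
d_{\mathrm{TV}}\big(\mathcal N_u(\Lambda),N^\circ(u)\big)\ge\PP(T_u\ge k+2).
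\end{equation}
\item[(ii)] There is also a stationary, jointly regularly varying series with tail process $Y$ that satisfies (AC) and (M$_k$) for every intermediate sequence, and for which $N_n(u)$ does not converge for any $u>0$.
\end{enumerate}
\end{thm}

Since (AC) implies \eqref{eq:vanish}, the theorem covers every tail process that can occur in the setting of \citet{FO}. No additional assumption on the tail process can therefore make (M$_k$) sufficient. The next result shows that neither the rank $k$ nor the number $k+2$ of times involved in a relation can be lowered.

\begin{thm}\label{thm:optimal}
Let a stationary, jointly regularly varying series satisfy (AC) and (M$_k$), and let $\Lambda$ be a weak limit point of $(\Lambda_n)$. If $A\subset\RR^{k+1}$ is a Borel set of Lebesgue measure zero, then almost surely no vector of $k+1$ distinct occurrence times of $\Lambda$ lies in $A$. In particular, the occurrence times have rank at least $k$.
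\end{thm}

We now ask how far from $N^\circ(u)$ a limit can be. Fix $Y$ and the risk functionals. Let $D_k(u)$ be the supremum of $d_{\mathrm{TV}}(N,N^\circ(u))$ over all stationary series with tail process $Y$ satisfying (AC) and (M$_k$), and over all weak limit points $N$ of $(N_n(u))$.

\begin{thm}\label{thm:tv}
Let $Y$ satisfy \eqref{eq:vanish} with $\theta=1$, and let the risk functionals be regular.
\begin{enumerate}
\item[(i)] For all $k\ge1$ and $u>0$,
\[
\PP(T_u\ge k+2)\le D_k(u)\le\PP(T_u\ge k).
\]
\item[(ii)] For each $k\ge1$ there is a constant $c>0$ such that, for all sufficiently large $u$,
\[
c\,\lambda(u)^{k+1}\le D_k(u)\le\sum_{j\ge k+1}\frac{(2\lambda(u))^j}{j!}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Let $k\to\infty$, and let $u$ vary so that $(\lambda(u)-k)/\sqrt k\to z$. By (i), $D_k(u)$ tends to the standard normal distribution function at $z$. One thus needs about as many windows as there are extreme events. The lower bound in (ii) comes from a second example, which biases the order of the events. For $k=1$, given exactly two events above a high threshold, the later one is the larger with a probability that stays bounded away from $1/2$ as $u\to\infty$.
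\end{rem}

Although no fixed number of steps is enough, one linear trend is.

\begin{thm}\label{thm:affine}
Let a stationary, jointly regularly varying series satisfy (AC). Then $\Lambda_n\to\Lambda^\circ$ weakly if and only if $c_n(f)-d_n(f)\to0$ for all
\[
f(t,\bm x)=f_0(\bm x)+tf_1(\bm x),\qquad f_0,f_1\in C_c^+(\overline E_0).
\]
In this case, $N_n(u)\to N^\circ(u)$ weakly for all regular risk functionals and all $u>0$.
\end{thm}

\section{Proofs of the theoretical results}\label{sec:proofs}

Throughout, $K=k+1\ge2$ is the number of endpoints of $k$ adjacent windows. We first translate (M$_k$) into a property of the limit points.

\begin{lem}\label{lem:windows}
Assume (AC). Then $d_n(f)\to\EE e^{-\Lambda^\circ f}$ for all $f\in C_c^+([0,1]\times\overline E_0)$. If (M$_k$) holds as well, then every weak limit point $\Lambda$ of $(\Lambda_n)$ satisfies
\begin{equation}\label{eq:windows}
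\big(\Lambda((z_{l-1},z_l]\times\cdot)\big)_{l=1}^k=_d\big(\Lambda^\circ((z_{l-1},z_l]\times\cdot)\big)_{l=1}^k,\qquad0\le z_0<\dots<z_k\le1 .
\end{equation}
\end{lem}

\begin{proof}
Let $f$ be a step function as in \eqref{eq:step}, with any number of steps and with continuous $f_l$. The number of blocks inside the $l$th window is asymptotic to $(z_l-z_{l-1})n/r_n$. Boundedly many blocks straddle an endpoint, and their factors in $d_n(f)$ tend to one. By \eqref{eq:block},
\[
d_n(f)\to\exp\Big\{-\sum_l(z_l-z_{l-1})\psi(f_l)\Big\}=\EE e^{-\Lambda^\circ f}.
\]
Uniform approximation and the bound $|d_n(f)-d_n(f')|\le\EE\Lambda_n|f-f'|$ extend this to $C_c^+$. By \eqref{eq:intensity}, $\Lambda$ almost surely has no point at the times $z_l$. Hence $c_n(f)\to\EE e^{-\Lambda f}$ for our step function along the subsequence defining $\Lambda$. Under (M$_k$), the two sides of \eqref{eq:windows} therefore have the same joint Laplace functional.
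\end{proof}

The main step is finite-dimensional. For $A\subset\{1,\dots,m\}$, let $\pi_A:\RR^m\to\RR^A$ be the coordinate projection. We call a linear subspace $V\subset\RR^m$ \emph{admissible} if it has a basis of rational vectors, contains $\bm 1=(1,\dots,1)$, and satisfies $\pi_AV=\RR^A$ whenever $|A|\le K$. A \emph{patch} is a non-empty set $P=V\cap D$, where $V$ is admissible and $D$ is an open dyadic cube. Its dimension is that of $V$, and $U_P$ denotes the uniform distribution on it. There are countably many patches. Two finite measures on $\RR^m$ are \emph{$K$-equivalent} if they have the same image under $\pi_A$ for all $|A|\le K$.

The following proof uses two familiar devices. A product of differences or derivatives in finitely many directions has vanishing projections along these directions, as in the non-uniqueness examples of tomography \citep{Lorentz}. We apply such a product to a rapidly oscillating function so that one term dominates, as in the corrugations of \citet{Nash}.

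\begin{lem}\label{lem:patch}
For every patch $P$, the measure $U_P$ is $K$-equivalent to a countable mixture of uniform distributions on patches that are contained in $P$ and have dimension at most $K$.
\end{lem}

\begin{proof}
Let $P=V\cap D$ and $d=\dim V$. By induction on $d$, it suffices to assume $d>K$ and to find such a mixture with patches of dimension $d-1$.

We start with an observation. A finite measure with a non-negative, almost everywhere continuous density on a patch is a countable non-negative combination of uniform distributions on subpatches of the same dimension. Indeed, no coordinate is constant on an admissible subspace, so the faces of dyadic cubes are null sets in it. Replacing the density by its infimum on each dyadic subpatch of a given generation yields step functions that increase to the density almost everywhere. Their successive differences give the combination.

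For each of the $R=\binom mK$ sets $A$ with $|A|=K$, choose $v_A\in V\setminus\{0\}$ with $\pi_Av_A=0$. This is possible because $d>K$. No $v_A$ is a multiple of $\bm 1$, and $V/\RR\bm 1$ has dimension $d-1\ge2$. We can therefore choose linearly independent rational linear forms $\ell_1,\ell_2$ on $V$ that vanish at $\bm 1$ and satisfy $\ell_2(v_A)\neq0$ for all $A$. For $F=\ell_1/\ell_2$,
\[
\partial_{v_A}F=\frac{\ell_1(v_A)\ell_2-\ell_2(v_A)\ell_1}{\ell_2^2},
\]
and the numerator is a non-zero linear form. Removing finitely many hyperplanes from $P$ thus leaves a relatively open set $O$ on which $F$ is smooth and $J=\prod_A\partial_{v_A}F$ has no zero. Choose $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1/2$ and $\int\zeta\dd U_P>1/4$.

Let $B$ be a $1$-periodic function whose derivative of order $R-1$ is $1/2-x$ on $(0,1)$. As a distribution, $B^{(R)}=\sum_{p\in\ZZ}\delta_p-1$. For $M\in\NN$, consider the compactly supported distribution
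\[
\omega_M=\Big(\prod_A\partial_{v_A}\Big)\Big[M^{-R}\,\frac\zeta J\,B(MF)\Big]
\]
on $O$. Since $\nabla F\neq0$ on $O$, the chain rule applies, and together with the product rule it gives
\[
\omega_M=\zeta B^{(R)}(MF)+e_M,\qquad e_M=\sum_{j=0}^{R-1}M^{j-R}g_jB^{(j)}(MF),
\]
where the functions $g_j\in C_c^\infty(O)$ do not depend on $M$. The function $e_M$ is almost everywhere continuous, and $\|e_M\|_\infty=O(1/M)$. Moreover, $\zeta B^{(R)}(MF)=\rho_M-\zeta$, where $\rho_M$ is the measure with surface density $\zeta/(M|\nabla F|)$ on the hyperplanes
\[
V_p=\{t\in V:M\ell_1(t)=p\,\ell_2(t)\},\qquad p\in\ZZ .
\]
Only finitely many of them meet the support of $\zeta$, so $\omega_M$ is a finite signed measure.

For smooth $\varphi$ we have $\partial_{v_A}(\varphi\circ\pi_A)=0$. Integration by parts shows that the image of $\omega_M$ under each $\pi_A$ is zero. Writing $\Leb_P$ for the $d$-dimensional Lebesgue measure on $P$, we conclude that $\Leb_P$ is $K$-equivalent to
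\begin{equation}\label{eq:split}
\Leb_P+\omega_M=\rho_M+(1-\zeta+e_M)\Leb_P .
\end{equation}
For large $M$, the last density is non-negative. Also, $\rho_M$ has mass $\int(\zeta-e_M)\dd\Leb_P$, which is at least a quarter of the total mass.

Every $V_p$ that meets $O$ is admissible. It is rational and contains $\bm 1$. It contains no $v_A$, because $F$ is constant on $V_p\cap O$ while $\partial_{v_A}F\neq0$ there. Hence $V=V_p\oplus\RR v_A$ and $\pi_AV_p=\pi_AV=\RR^A$.

By the initial observation, $\rho_M$ is a countable combination of uniform distributions on subpatches of dimension $d-1$, and the last term of \eqref{eq:split} is such a combination in dimension $d$. We apply the same step to each of the latter patches and iterate. The proportion of mass left in dimension $d$ after $n$ rounds is at most $(3/4)^n$. The parts of dimension $d-1$ therefore add up to the required mixture.
\end{proof}

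We call a point process $\Pi$ on $\HH$ \emph{$k$-Poisson} if, for all real $z_0<\dots<z_k$, the processes of heights $\Pi((z_{l-1},z_l]\times\cdot)$, $l=1,\dots,k$, have the same joint law as for $\Pi^\circ$. Merging windows shows that $\Pi$ is then $k'$-Poisson for $k'\le k$. In particular, it has intensity $\eta$ and almost surely distinct heights. We call $\Pi$ \emph{invariant} if its law is preserved by all the maps \eqref{eq:affine}.

The next lemma applies Lemma~\ref{lem:patch} to larger and larger groups of points. The groups are formed with F{\o}lner sets of the affine group, in the spirit of \citet{OW}.

\begin{lem}\label{lem:rank}
There is an invariant $k$-Poisson process whose set of times has rank at most $k$ almost surely.
\end{lem}

\begin{proof}
\emph{Step 1: nested partitions.} Let $\sum_i\delta_{(\sigma_i,h_i)}$ be a Poisson process with intensity $\eta$. Independently, for each level $n\ge1$, take a Poisson process of rectangles
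\[
(w,w+2^nb]\times(e^{-2^n}b,\,b],
\]
where $(w,b)$ has intensity $4^{-n}b^{-2}\dd w\dd b$. Let $\Gamma_L=[-L,L]\times[e^{-L},e^L]$ with $L\in\NN$. Substituting $b=e^y$, we find that the mean number of rectangles of level $n$ meeting $\Gamma_L$ is
\[
4^{-n}\int_{-L}^{2^n+L}(2^ne^y+2L)e^{-y}\dd y=1+O(2^{-n}).
\]
For large $n$, the mean number containing $\Gamma_L$ is
\[
4^{-n}\int_L^{2^n-L}(2^ne^y-2L)e^{-y}\dd y=1+O(2^{-n}).
\]
By the two Borel--Cantelli lemmas, almost surely each $\Gamma_L$ lies in rectangles of arbitrarily high level, and only finitely many rectangles meet it without containing it.

Put $i$ and $i'$ in the same \emph{class of level $n$} if $(\sigma_i,h_i)$ and $(\sigma_{i'},h_{i'})$ belong to the same rectangles of level at least $n$. The classes of level $0$ are the singletons. Every class is finite, every class of level $n$ is a union of classes of level $n-1$, and every finite set of indices eventually lies in one class.

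\emph{Step 2: construction of the times.} For each class $C$ of level $n$, we construct a bounded, relatively open, non-empty subset $P_{n,C}$ of an admissible space $V_{n,C}\subset\RR^C$ of dimension at most $K$. We begin with $P_{0,\{i\}}=(\sigma_i,\sigma_i+h_i)$.

Let $C$ be a class of level $n\ge1$. Form $G=\prod P_{n-1,C'}$ and $V=\prod V_{n-1,C'}$, where $C'$ runs through the classes of level $n-1$ in $C$. Then $V$ is admissible and $G$ is open in $V$. Order $C$ by height, let $(\sigma,h)$ be its lowest point, and use the coordinates $(t_i-\sigma)/h$, $i\in C$. This change of coordinates maps each admissible space onto itself.

In these coordinates, call an open dyadic cube \emph{separated} if the intervals of which it is the product are pairwise disjoint and have length at most $2^{-n}$. As $K\ge2$, almost every point of $V$ has distinct coordinates. The maximal separated cubes $D$ with $\emptyset\neq V\cap D\subset G$ therefore divide $G$ into patches, up to a null set. We make two random choices:
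\begin{enumerate}
\item[(a)] select one of these patches $V\cap D$, with probability proportional to its volume;
\item[(b)] select a subpatch of $V\cap D$ according to the mixture of Lemma~\ref{lem:patch}.
\end{enumerate}
The result, in the original coordinates, is $P_{n,C}$. The mixtures are fixed in advance for the countably many patches, so the construction is measurable. To randomize, we attach an i.i.d.\ sequence of uniform variables to every Poisson point and use the $n$th variable of the lowest point of $C$.

For fixed $i$, the projections onto coordinate $i$ of the sets $P_{n,C}$ with $i\in C$ decrease with $n$ and have diameter at most $2^{-n}h_i$. Their closures shrink to a point $\tau_i$. Let $\Pi=\sum_i\delta_{(\tau_i,h_i)}$. The random input is invariant under \eqref{eq:affine}, and every step commutes with these maps, so $\Pi$ is invariant.

If $C$ is a class of level $n$, then all later sets project into $P_{n,C}$. Hence $(\tau_i)_{i\in C}\in V_{n,C}$. This space has a rational basis consisting of $\bm 1$ and at most $k$ further vectors, so $\{\tau_i:i\in C\}$ has rank at most $k$. Since every finite set of indices lies in a class, the set of all times has rank at most $k$.

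\emph{Step 3: the $k$-Poisson property.} Fix $z_0<\dots<z_k$ and let $\chi(t)=\#\{l:z_l<t\}$. Let $\mathcal G_n$ be generated by the points $(\sigma_i,h_i)$, all rectangles and the choices up to level $n$. Let $\kappa_n$ be the product, over the classes $C$ of level $n$, of the uniform distributions on $P_{n,C}$. If $\Phi$ is a function of finitely many of the values $\chi(t_i)$, we claim that
\begin{equation}\label{eq:martingale}
\EE[\kappa_n\Phi\mid\mathcal G_{n-1}]=\kappa_{n-1}\Phi .
\end{equation}
The choices in different classes are conditionally independent, so it is enough to consider one class $C$. Averaging over choice (a) returns the uniform distribution on $G$. Since the selected cube $D$ is separated, each $z_l$ lies in at most one of its intervals. Thus, on $D$, the vector $(\chi(t_i))_{i\in C}$ depends on at most $K$ coordinates. By $K$-equivalence, averaging over choice (b) preserves its law. This proves \eqref{eq:martingale}.

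For the same reason, \eqref{eq:martingale} holds for bounded continuous functions of a single coordinate. Letting $n\to\infty$ shows that $\tau_i$ is uniform on $(\sigma_i,\sigma_i+h_i)$ given $\mathcal G_0$. Almost surely, then, no $\tau_i$ equals an endpoint $z_l$, and $\kappa_n\Phi\to\Phi((\tau_i)_i)$. By bounded convergence,
\[
\EE[\Phi((\tau_i)_i)\mid\mathcal G_0]=\kappa_0\Phi .
\]
So $(\chi(\tau_i),h_i)_i$ has the same law as if the times were drawn independently and uniformly from the intervals $(\sigma_i,\sigma_i+h_i)$. By the displacement theorem, such independent draws give a Poisson process with intensity $\eta$. Hence $\Pi$ is locally finite and $k$-Poisson.
\end{proof}

The second example perturbs the joint density of a few times, as Shepp's example does. Here the perturbation is antisymmetric, and it remains visible at arbitrarily short time distances.

\begin{lem}\label{lem:order}
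There is an invariant $k$-Poisson process whose $K$th factorial moment measure has a density $1+\gamma(t,h)$ with respect to $\eta^{\otimes K}$, with the following properties. We have $|\gamma|\le1$ and $\gamma(bt,bh)=\gamma(t,h)$ for $b>0$. For $t_1<\dots<t_K$ and $h_1<\dots<h_K$, the limit of $\gamma(\varepsilon t,h)$ as $\varepsilon\downarrow0$ exists and is non-negative, and it is positive if $h_K<2h_1$.
\end{lem}

\begin{proof}
For $t\in\RR^K\setminus\RR\bm 1$, let
\[
\phi_0(t)=\prod_{i<j}\frac{t_j-t_i}{\max_lt_l-\min_lt_l},
\]
and put $\phi_0=0$ on $\RR\bm 1$. This function is antisymmetric, bounded by one and continuous off $\RR\bm 1$. It is unchanged by a common shift or dilation of the coordinates. Let $I_j$ denote integration over $t_j\in[0,1]$, and define $\phi=\prod_{j=1}^K(\mathrm{id}-I_j)\phi_0$ on $[0,1]^K$. Then $\phi$ is antisymmetric, $|\phi|\le2^K$, and $I_j\phi=0$ for all $j$. Every term of $\phi-\phi_0$ contains an integration and is continuous by bounded convergence. Being antisymmetric, $\phi-\phi_0$ vanishes on the diagonal.

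Partition $[0,1]$ into $K$ Borel cells, some possibly empty. For any choice $A_1,\dots,A_K$ among them, with repetitions allowed,
\begin{equation}\label{eq:cells}
\int_{A_1\times\dots\times A_K}\phi(t)\dd t=0 .
\end{equation}
If a cell is repeated, this follows from antisymmetry. Otherwise, write $\one_{A_K}=1-\sum_{j<K}\one_{A_j}$ and use $I_K\phi=0$ to reduce to that case.

Take a Poisson process of rectangles $(w,w+b]\times(b,2b]$ with intensity $b^{-2}\dd w\dd b$, and keep those that meet no other. By invariance, the probability $q>0$ of being kept is the same for all $(w,b)$. Let $\Pi^\circ$ be independent of the rectangles. In each kept rectangle with exactly $K$ points of $\Pi^\circ$, order these points by height and redraw their relative times $(t_j-w)/b$ from the density $1+2^{-K}\phi$. The resulting process is invariant. Any $k$ adjacent windows, together with the complement of their union, form $K$ cells. By \eqref{eq:cells}, redrawing preserves the joint law of the heights and their cells, so the process is $k$-Poisson.

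Given the rectangles, the restrictions of the process to the kept rectangles and to the rest of $\HH$ are independent. Within a kept rectangle, $I_j\phi=0$ implies that the factorial moment measures of order below $K$ are unchanged. As the rectangle has $\eta$-measure $\theta/2$, the density of order $K$ changes by $2^{-K}e^{-\theta/2}\phi$. Put $c_0=q2^{-K}e^{-\theta/2}$ and extend $\phi$ by zero outside $[0,1]^K$. Averaging over the rectangles with the Mecke formula gives, for $h_1<\dots<h_K$,
\[
\gamma(t,h)=c_0\int_0^\infty\!\!\int_\RR\one\{h_K/2\le b<h_1\}\,\phi\Big(\frac{t-w\bm 1}b\Big)\,b^{-2}\dd w\dd b .
\]
This formula yields the scaling relation and $|\gamma|\le\log2$. For $-b<w<0$, the properties of $\phi_0$ and $\phi-\phi_0$ give $\phi((\varepsilon t-w\bm 1)/b)\to\phi_0(t)$. By dominated convergence,
\[
\gamma(\varepsilon t,h)\to c_0\,\phi_0(t)\max\{\log(2h_1/h_K),0\},
\]
and $\phi_0(t)>0$ when $t_1<\dots<t_K$.
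\end{proof}

We now turn these processes into time series, by a variant of the usual moving maxima construction of a series with a given tail process \citep[cf.][Section~5]{PS}. We write $\Pi/n$ for the image of $\Pi$ under $(t,h)\mapsto(t/n,h/n)$.

\begin{lem}\label{lem:series}
Let $Y$ satisfy \eqref{eq:vanish}, and let $\Pi=\sum_i\delta_{(\tau_i,h_i)}$ be $k$-Poisson and stationary in time. Put
\[
\bm W_{ij}=h_i^{1/\alpha}\bm Q_{i,\,j-\lceil\tau_i\rceil},
\]
and let $\bm X_j$ be the vector of largest norm among $(\bm W_{ij})_i$, with ties decided by the largest height. Then $(\bm X_j)$ is stationary and jointly regularly varying with tail process $Y$, and we may take $a_n=n^{1/\alpha}$. Conditions (AC) and (M$_k$) hold for every intermediate sequence. Moreover,
\begin{equation}\label{eq:approx}
\EE e^{-\Lambda_nf}-\EE e^{-\Lambda[\Pi/n]f}\to0
\end{equation}
for every bounded, measurable, compactly supported $f\ge0$ that is continuous in $t$ uniformly in $\bm x$.
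\end{lem}

\begin{proof}
Write $W_i=(\bm W_{ij})_j$. For measurable $H,H'\ge0$, we have
\begin{equation}\label{eq:moments}
\EE\sum_iH(W_i)=\nu(H),\qquad\EE\sum_{i\neq i'}H(W_i)H'(W_{i'})\le2\,\nu(H)\,\nu(H').
\end{equation}
The identity follows from \eqref{eq:nu}, because $\Pi$ has intensity $\eta$. For the inequality, take Borel sets $A,A'$ of heights that are bounded away from zero, and let $\beta=\eta((0,1]\times A)\,\eta((0,1]\times A')$. Let $\beta_{pq}$ be the mean number of pairs $i\neq i'$ with $h_i\in A$, $h_{i'}\in A'$, $\lceil\tau_i\rceil=p$ and $\lceil\tau_{i'}\rceil=q$. Since $\Pi$ is $1$-Poisson, $\sum_{p,q\in J}\beta_{pq}=\beta|J|^2$ for every integer interval $J$. Thus $\beta_{pp}=\beta$, and taking differences in both endpoints of $J$ gives $\beta_{pq}+\beta_{qp}=2\beta$ for $p\neq q$. So $\beta_{pq}\le2\beta$ in all cases. This bound extends from product sets to all measurable sets, and independent marking gives \eqref{eq:moments}.

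By \eqref{eq:moments}, for each $j$ and $x>0$ the mean number of indices $i$ with $\|\bm W_{ij}\|>x$ is $x^{-\alpha}$. Hence $\bm X_j$ is well defined. Stationarity is inherited from $\Pi$.

\emph{Tail process.} Fix $m\in\NN$, $\delta\in(0,1)$ and a bounded Lipschitz function $H$ of the coordinates $|j|\le m$. Consider the pairs $i\neq i'$ with $\|\bm W_{i0}\|>x$ and $\max_{|j|\le m}\|\bm W_{i'j}\|>\delta x$. By \eqref{eq:moments}, their mean number is $O(x^{-2\alpha})$. If such pairs exist, their number is at least the number of indices $i$ with $\|\bm W_{i0}\|>x$. If none exists and $\|\bm X_0\|>x$, there is exactly one such index, and $\|\bm X_j-\bm W_{ij}\|\le\delta x$ for $|j|\le m$. Using \eqref{eq:tail}, we obtain
\[
\limsup_{x\to\infty}\Big|x^\alpha\,\EE\big[H((x^{-1}\bm X_j)_j)\one\{\|\bm X_0\|>x\}\big]-\EE H(Y)\Big|\le\delta\,\mathrm{Lip}(H).
\]
Taking $H=1$ gives $\PP(\|\bm X_0\|>x)\sim x^{-\alpha}$. Letting $\delta\downarrow0$ identifies $Y$ as the tail process.

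\emph{Anti-clustering.} Two exceedances come either from the same index $i$ or from different ones. Therefore \eqref{eq:moments} gives
\[
\PP\Big(\|\bm X_0\|>x,\ \max_{m\le|j|\le r_n}\|\bm X_j\|>x\Big)\le x^{-\alpha}\,\PP\Big(\sup_{|j|\ge m}\|\bm Y_j\|>1\Big)+4r_nx^{-2\alpha}.
\]
With $x=a_nu$, Condition (AC) follows from \eqref{eq:vanish} and $r_n/n\to0$.

\emph{Condition (M$_k$).} Let $g\ge0$ be measurable and vanish on $\{\|\bm x\|\le\delta\}$. For an integer interval $J$, compare
\[
S_J(g)=\sum_{j\in J}g(a_n^{-1}\bm X_j)\quad\text{with}\quad S_J'(g)=\sum_{i:\,\lceil\tau_i\rceil\in J}\ \sum_{j\in\ZZ}g(a_n^{-1}\bm W_{ij}).
\]
They can differ in only two ways. Either two indices $i$ satisfy $\|\bm W_{ij}\|>\delta a_n$ for the same $j\in J$, or this inequality holds for a pair $(i,j)$ such that exactly one of $j$ and $\lceil\tau_i\rceil$ lies in $J$. For $|J|\le L$, it follows that
\[
\PP\big(S_J(g)\neq S_J'(g)\big)\le\epsilon_n(L):=\frac{2L}{\delta^{2\alpha}n^2}+\frac{2\theta}{\delta^\alpha n}\sum_{p\in\ZZ}\min\{|p|,L\}\,\EE\|\bm Q_p\|^\alpha .
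\]
Since $\sum_p\EE\|\bm Q_p\|^\alpha<\infty$, we have $\epsilon_n(L)=o(L/n)$ as $n,L\to\infty$.

Let $f$ be as in \eqref{eq:step}, and let $J_l=\{j:z_{l-1}<j/n\le z_l\}$. Replacing each $S_{J_l}(f_l)$ by $S'_{J_l}(f_l)$ changes $c_n(f)$ by at most $k\epsilon_n(n)\to0$. The same replacement on the intersections of the $J_l$ with the blocks changes $d_n(f)$ by at most $(n/r_n+k)\epsilon_n(r_n)\to0$. After these replacements, each expectation depends on $\Pi$ only through the heights in at most $k$ adjacent windows. It can therefore be computed with $\Pi^\circ$. For $\Pi^\circ$, the sums $S'_J$ over disjoint intervals are independent, and $\EE e^{-S_J'(g)}=e^{-|J|\psi(g)/n}$. So both $c_n(f)$ and $d_n(f)$ converge to $\exp\{-\sum_l(z_l-z_{l-1})\psi(f_l)\}$.

\emph{Proof of \eqref{eq:approx}.} The replacement in $c_n(f)$ is valid for any fixed number of steps. Also, $\sum_lS'_{J_l}(f_l)=\Lambda[\Pi/n]f$ unless $\Pi$ has a point of height above $\delta^\alpha n$ with time in one of the intervals $(\lfloor nz_l\rfloor,nz_l]$. This event has probability $O(1/n)$, so \eqref{eq:approx} holds for all step functions. The general case follows by uniform approximation, since $\Lambda_n$ and $\Lambda[\Pi/n]$ each have on average at most $\delta^{-\alpha}$ points of norm above $\delta$.
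\end{proof}

We can now prove the four theorems. We begin with Theorem~\ref{thm:optimal}, which supplies the lower bound on the rank in Theorem~\ref{thm:example}.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Fix $\delta>0$ and let $Z(I)=\Lambda(I\times\{\|\bm x\|>\delta\})$. Define $Z^\circ$ in the same way from $\Lambda^\circ$. Cluster sizes need not have higher moments, so we work with the bounded variable
\[
2^{-Z((z_0,z_k])}\prod_{l=1}^{k-1}Z((z_0,z_l]).
\]
By \eqref{eq:windows}, it has the same expectation for $Z$ and $Z^\circ$. Let $J_l=(z_l',z_l'']$, where $0\le z_0'<z_0''<z_1'<\dots<z_k''\le1$. In each variable $z_l$, take the difference between the values $z_l'$ and $z_l''$. Up to sign, the result is
\[
\Delta=2^{-Z((z_0'',z_k'])}\big(1-2^{-Z(J_0)}\big)\big(1-2^{-Z(J_k)}\big)\prod_{l=1}^{k-1}Z(J_l).
\]
Hence $\EE\Delta=\EE\Delta^\circ$, where $\Delta^\circ$ is formed from $Z^\circ$. For integers $j\ge0$ we have $j2^{-j}\le1-2^{-j}\le j$. As $Z^\circ$ has independent increments,
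\[
\EE\Big[2^{-Z([0,1])}\prod_{l=0}^kZ(J_l)\Big]\le\EE\Delta=\EE\Delta^\circ\le\prod_{l=0}^k\EE Z^\circ(J_l)=\delta^{-\alpha K}\prod_{l=0}^k\Leb(J_l).
\]
Every open subset of $\{0<t_0<\dots<t_k<1\}$ is a countable disjoint union of boxes $J_0\times\dots\times J_k$ of this kind. The measure $\EE[2^{-Z([0,1])}Z^{\otimes K}]$ is therefore absolutely continuous on this simplex, and by symmetry on its permutations. The weight $2^{-Z([0,1])}$ is positive, and almost surely there are no points at the times $0$ and $1$. Letting $\delta\downarrow0$ along a sequence proves the first assertion.

By \eqref{eq:windows}, almost surely every subinterval of $[0,1]$ with distinct rational endpoints contains an occurrence time, so there are infinitely many. The vectors in $\RR^K$ whose coordinates have rank below $k$ lie in a countable union of hyperplanes. The second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
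(i) Apply Lemma~\ref{lem:series} to the process $\Pi$ of Lemma~\ref{lem:rank}. Since $\Pi/n=_d\Pi$, relation \eqref{eq:approx} gives $\Lambda_n\to\Lambda=\Lambda[\Pi]$. For $g\in C_c^+([0,1]\times\mathcal S\times\overline E_0)$, it also applies to
\[
f(t,\bm x)=\sum_{s\in\mathcal S}g(t,s,\bm x)\one\{r^{(s)}(\bm x)>u\},
\]
so $N_n(u)\to\mathcal N_u(\Lambda)$. The occurrence times of $\Lambda$ have rank at most $k$ by Lemma~\ref{lem:rank}, and at least $k$ by Theorem~\ref{thm:optimal}. The event that the occurrence times have rank above $k$ has probability zero for $\mathcal N_u(\Lambda)$ and probability $\PP(T_u\ge k+2)$ for $N^\circ(u)$. This gives \eqref{eq:lower}.

To see that the series is a factor of an i.i.d.\ sequence, attach the copies of $Q$ as further marks to the points $(\sigma_i,h_i)$. Group the marked points and the rectangles by the unit interval containing $\sigma_i$ or $w$, and record their positions relative to that interval. The groups form an i.i.d.\ sequence, and $(\bm X_j)$ is a shift-equivariant function of it.

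(ii) Let $\Pi^\circ$ be independent of $\Pi$, and put $A_p=[e^{p^2},e^{(p+1)^2})$ for $p\in\NN$. Let $\Pi'$ consist of the points of $\Pi$ with height in $\bigcup_{p\text{ even}}A_p$ and the points of $\Pi^\circ$ with any other height. Then $\Pi'$ is $k$-Poisson and stationary in time, so Lemma~\ref{lem:series} applies. For $n_p=\lceil e^{p^2+p}\rceil$, the set $A_p/n_p$ contains $[e^{-p},e^p]$. On these heights, $\Pi'/n_p$ has the law of $\Pi$ if $p$ is even and that of $\Pi^\circ$ if $p$ is odd. For large $p$, lower points do not affect a given test function, and higher points with time in $(0,1]$ occur with probability at most $\theta e^{-p}$. By \eqref{eq:approx}, both $\mathcal N_u(\Lambda)$ and $N^\circ(u)$ are limit points of $(N_n(u))$. They differ by \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Write $\lambda=\lambda(u)$. By tightness and regularity, every limit point of $(N_n(u))$ has the form $\mathcal N_u(\Lambda)$ for a limit point $\Lambda$ of $(\Lambda_n)$. It is a function of the restriction $\Xi$ of $\Lambda$ to $(0,1]\times\{\max_sr^{(s)}>u\}$. The corresponding restriction $\Xi^\circ$ of $\Lambda^\circ$ is a Poisson process with total intensity $\lambda$. By \eqref{eq:windows}, the total count $|\Xi|$ is also Poisson with mean $\lambda$.

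For $j\le k$, a product $\prod_{l=1}^j\Xi((0,z_l]\times A_l)$ is a function of the values in at most $k$ adjacent windows. By \eqref{eq:windows}, the moment measures of $\Xi$ and $\Xi^\circ$ agree up to order $k$, and so do their factorial moment measures. For products with at most $k-1$ factors, the endpoint $1$ can be added, so we may also multiply by any indicator of the total count. Hence, for $j\le k-1$, the $j$th factorial moment measures agree on the event of exactly $j$ points. They determine the laws on that event. This gives the upper bound in (i), and the lower bound is \eqref{eq:lower}.

For the upper bound in (ii), let $F$ be the indicator of a measurable set of finite configurations. M\"obius inversion gives
\[
F(\xi)=\sum_{\xi'\subset\xi}\widehat F(\xi'),\qquad\widehat F(\xi)=\sum_{\xi'\subset\xi}(-1)^{|\xi|-|\xi'|}F(\xi'),
\]
where points are counted with multiplicity. We have $|\widehat F(\xi)|\le2^{|\xi|-1}$ for $|\xi|\ge1$. In $\EE F(\Xi)-\EE F(\Xi^\circ)$, the contributions of subsets of size at most $k$ cancel, because the factorial moment measures agree. Both processes have on average $\lambda^j/j!$ subsets of size $j$. The difference is thus at most $\sum_{j>k}(2\lambda)^j/j!$ in absolute value.

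For the lower bound in (ii), apply Lemma~\ref{lem:series} to the process $\Pi$ of Lemma~\ref{lem:order}, so that $\Lambda=\Lambda[\Pi]$. As $\theta=1$, a point of $\Pi$ with time in $(0,1]$ and height $h$ yields a single point of norm $h^{1/\alpha}$. It belongs to $\Xi$ with probability $p(u^{-\alpha}h)$, independently of the others, where
\[
p(h)=\PP\big(h\max_sr^{(s)}(\bm Q_0)^\alpha>1\big).
\]
This function vanishes near zero and is positive for large $h$. Let $S$ count the subsets of $K$ points of $\Xi$ whose norms increase with time, and define $S^\circ$ likewise from $\Xi^\circ$. By Lemma~\ref{lem:order} and a change of variables,
\[
\EE S-\EE S^\circ=\theta^Ku^{-\alpha K}\int_{0<t_1<\dots<t_K\le1}\int_{h_1<\dots<h_K}\gamma(u^{-\alpha}t,h)\prod_{j=1}^K\frac{p(h_j)}{h_j^2}\dd h\dd t .
\]
By dominated convergence, the double integral has a positive limit as $u\to\infty$.

Let $\mathcal E$ be the event that there are exactly $K$ points and that their norms increase with time. Since $\Xi$ and $\Xi^\circ$ are simple, $\mathcal E$ can be read off from the corresponding processes of exceedances. Furthermore,
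\[
0\le\EE S-\PP(\Xi\in\mathcal E)\le\EE\Big[\binom{T_u}K\one\{T_u>K\}\Big]=O(\lambda^{K+1}),
\]
and the same holds for $\Xi^\circ$. As $\lambda$ is a positive multiple of $u^{-\alpha}$, we conclude that $\PP(\Xi\in\mathcal E)-\PP(\Xi^\circ\in\mathcal E)\ge c\lambda^K$ for some $c>0$ and all large $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Necessity follows from Lemma~\ref{lem:windows}. For sufficiency, let $\Lambda$ be a limit point of $(\Lambda_n)$. By the same lemma, $\EE e^{-\Lambda f}=\EE e^{-\Lambda^\circ f}$ for the stated test functions. The pair of random measures
\[
\xi_0(\cdot)=\Lambda([0,1]\times\cdot),\qquad\xi_1(\cdot)=\int t\,\Lambda(\mathrm dt\times\cdot)
\]
therefore has the same law as the corresponding pair for $\Lambda^\circ$. Move all points of $\Lambda$ that share a value $\bm x$ to their average time $\xi_1(\{\bm x\})/\xi_0(\{\bm x\})$. The resulting process $\widetilde\Lambda$ is a function of $(\xi_0,\xi_1)$. This operation leaves $\Lambda^\circ$ unchanged, since its different clusters almost surely have no value in common. Hence $\widetilde\Lambda=_d\Lambda^\circ$.

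Let $f(t,\bm x)=t^2\one\{\|\bm x\|>\delta\}$. Convexity gives $\Lambda f\ge\widetilde\Lambda f$, whereas \eqref{eq:intensity} gives
\[
\EE\Lambda f\le\EE\Lambda^\circ f=\EE\widetilde\Lambda f<\infty .
\]
So $\Lambda f=\widetilde\Lambda f$ almost surely. By strict convexity, no point of norm above $\delta$ has been moved. Letting $\delta\downarrow0$ yields $\Lambda=\widetilde\Lambda=_d\Lambda^\circ$, and tightness gives $\Lambda_n\to\Lambda^\circ$. For regular risk functionals, $N_n(u)\to N^\circ(u)$ then follows from the continuous mapping argument in Section~\ref{sec:results}.
\end{proof}

\end{document}
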